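\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myrem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\tN}{\tilde N(de,dt)}

\title{\bf Sharp Jump-Activity Thresholds for the Maximum Principle and for Uniqueness in Fully Coupled Forward-Backward Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study how far the maximum principle of Wang, Si and Shi extends to an infinite intensity measure $\nu$, when the coefficients depend on $\int\tilde Z\,d\nu$. The forward jumps are uncontrolled and bounded by a multiple of a $\nu$-integrable function $\rho$, and solutions are taken in classes that restrict $|\tilde Z|/\rho$. Put $m(r)=\int\min(\rho,r)\,d\nu$. If $\int_0 dr/m(r)=\infty$, as for the gamma measure, every optimal control satisfies the maximum condition, provided the HJB equation has a suitable classical solution. If the integral converges, as for stable measures, there is a linear problem with arbitrarily weak coupling and unique solutions whose optimal controls are dense among all controls. We also characterize the solution classes in which this problem has unique solutions. Finally, bounded solutions with bounded $|\tilde Z|/\rho$ are unique for all weakly coupled Lipschitz systems of this type, with random coefficients allowed, if and only if $\int_0 r\,dr/m(r)^2=\infty$.

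\vspace{2mm}

\noindent{\bf Keywords:}\quad Maximum principle, fully coupled forward-backward equation with jumps, infinite activity, Osgood condition, counterexample

\section{\bf Introduction}

The maximum principle for a non-convex control domain and a controlled diffusion is due to Peng \cite{Peng}. Hu \cite{Hu} carried it over to recursive costs, and Hu et al.\ \cite{HJX} to fully coupled forward-backward systems. For systems with jumps, the subject was developed by Tang and Li \cite{TL} and, with progressive controls, by Song et al.\ \cite{STW}. Recently Ma et al.\ \cite{MMT} showed, for a finite intensity measure, that predictably controlled jump sizes require a nonlocal term in the maximum condition.

Wang, Si and Shi \cite{WSS} give an $L^p$-theory and a general maximum principle for weakly coupled {\it forward-backward stochastic differential equations with Poisson jumps} (FBSDEPs). By their Remark 2.1, the drift, the diffusion and the generator see the jump integrand $\tilde Z$ through
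$$K_t=\int_{\cE}\tilde Z_{(t,e)}\,\nu(de),$$
with no weight under the integral. They introduce $\nu$ as a $\sigma$-finite measure. However, they require Lipschitz continuity in $L^2(\nu)$, which a coefficient depending on $K$ can have only if $\nu(\cE)<\infty$. We ask how far this finiteness can be relaxed.

The usual theory for infinite measures does not answer the question. It uses $\int\tilde Z\,l\,d\nu$ with $l\in L^2(\nu)$, see Barles et al.\ \cite{BBP} and Li and Wei \cite{LW}, and comparison is then proved by an equivalent change of measure, see Royer \cite{Royer}. A term $\kappa K$ corresponds instead to the intensity $(1+\kappa)\nu$, whose law is singular to the original one if $\nu(\cE)=\infty$. Such terms are natural: they describe a proportional loading on the jump rate, and in the Markov case they make the associated equation fully nonlinear in its nonlocal operator. They have been treated by changing the notion of solution \cite{KPZ,CC}. Here we keep the ordinary notion. The closest earlier work that we know concerns the Brownian analogue. Cheridito et al.\ \cite{CSTV} proved uniqueness for second order backward equations in a restricted class, and Soner et al.\ \cite[Example 7.1]{STZ} showed that it fails among square integrable solutions.

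We assume that the forward jump coefficient is independent of $(Z,\tilde Z,u)$ and bounded by a multiple of $\rho\in L^1(\nu)$. We work with solutions for which $Y-\phi(X)$ is bounded and $\Gamma=1\vee\operatorname{ess\,sup}|\tilde Z|/\rho$ satisfies an integrability condition. With $m(r)=\int\min(\rho,r)\,d\nu$, the results are as follows.

(i) {\it The threshold for the maximum principle is $\int_0dr/m(r)=\infty$} (Theorem \ref{main}). If this holds, the maximum condition is necessary for optimality among solutions whose $\Gamma$ has a moment of a given positive order. This part assumes a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation as in {\bf (H2)} below, and the adjoint processes are read off from it. If the integral converges, the maximum principle fails for a linear problem with arbitrarily small coupling, even among solutions with bounded $\Gamma$. That problem has unique solutions and constant adjoint processes, yet {\it every control is a limit of optimal controls}.

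(ii) {\it The solution classes are determined by an exact integral test} (Theorem \ref{main}). For $\alpha$-stable jumps with $0<\alpha<1$, the condition $\E\exp(\Gamma^\beta)<\infty$ gives uniqueness in the linear problem if and only if $\beta\geqslant\alpha/(1-\alpha)$.

(iii) {\it The threshold for uniqueness under Lipschitz conditions alone is $\int_0r\,dr/m(r)^2=\infty$} (Theorem \ref{unique}). This concerns bounded solutions with bounded $\Gamma$ of weakly coupled systems with random coefficients. The gamma measure passes the test in (i) and fails this one.

We do not claim that every control has a solution. The negative results concern infinite measures, so they limit extensions of \cite{WSS} and do not contradict it.

Several ideas are borrowed. Subtracting a classical solution comes from the four step scheme \cite{MPY}, the exponential transform from \cite{Kob}, and the smoothing of $|x|$ is in the spirit of \cite{YW}. The test in (ii) is modelled on T\"acklind's test for the heat equation \cite{Tack}. The condition in (i) has the form of Grey's extinction criterion \cite{Grey}, and plays the role of V\'azquez's condition for the strong maximum principle \cite{Vaz}.

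Section 2 formulates the problem and treats comparison and uniqueness. Section 3 is devoted to the maximum principle, and Section 4 lists what remains open. The longer proofs are in the Appendix.

{\it Notations.}\quad $C$ is a positive constant that may change from line to line. Relations between integrands hold almost everywhere. In $dt$-integrals we use predictable versions and do not distinguish a process from its left limit. The symbols $\int_0$ and $\int^\infty$ denote integrals near $0$ and near $\infty$.

\section{\bf Problem formulation and preliminaries}

\subsection{Problem formulation}

Fix $T>0$ and a nonzero $\sigma$-finite measure $\nu$ on a Polish space $\cE$. Let $W$ be a scalar Brownian motion and $N$ an independent Poisson random measure with compensator $\nu(de)dt$. We use their augmented filtration $(\mathcal F_t)$ and write $\tilde N$ for the compensated measure. Fix a Borel function $\rho:\cE\to(0,1]$ with $\mu\triangleq\int\rho\,d\nu<\infty$, and put
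\begin{equation}\label{m}
m(r)\triangleq\int_\cE\min(\rho,r)\,d\nu=r\,\nu(\rho>r)+\int_{\{\rho\leqslant r\}}\rho\,d\nu .
\end{equation}
This function is continuous, concave and nondecreasing, with $m(0)=0$ and $m(r)=\mu$ for $r\geqslant1$. Hence $m$ is subadditive, and $m(r)/r$ increases to $\nu(\cE)$ as $r\downarrow0$. Our two conditions are
$$
{\bf (O1)}\quad\int_0\frac{dr}{m(r)}=\infty,\qquad\qquad{\bf (O2)}\quad\int_0\frac{r\,dr}{m(r)^2}=\infty .
$$
Finiteness of $\nu$ implies {\bf (O2)}, and {\bf (O2)} implies {\bf (O1)}.

A control is a progressively measurable process with values in a nonempty Borel set $\mathbf U\subset\mathbf R^d$. The system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t,u_t)dt+\sigma(t,\Theta_t,u_t)dW_t+\int_\cE f(t,X_{t-},Y_{t-},e)\tN,\\
-dY_t&=g(t,\Theta_t,u_t)dt-Z_tdW_t-\int_\cE\tilde Z_{(t,e)}\tN,\\
X_0&=x_0,\quad Y_T=\phi(X_T),
\end{aligned}\right.
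\end{equation}
where $\Theta=(X,Y,Z,K)$ and $K_t=\int\tilde Z_{(t,e)}\nu(de)$. Our $Z_t$ stands for $\int Z_{(t,e)}\nu(de)$ in \cite{WSS}. Solutions are square integrable:
$$\E\Big[\sup_t(X_t^2+Y_t^2)+\int_0^T\Big(Z_t^2+\int_\cE\tilde Z^2_{(t,e)}\nu(de)\Big)dt\Big]<\infty.$$
Define the random variable
$$\Gamma\triangleq1\vee\operatorname*{ess\,sup}_{(t,e)}\,|\tilde Z_{(t,e)}|/\rho(e).$$
A {\it gauge} is an increasing bijection $\psi:[1,\infty)\to[0,\infty)$. The class $\cS_\psi$ consists of the solutions with $Y-\phi(X)$ bounded and $\E\exp\psi(\Gamma)<\infty$. We write $\cS^p$ when $\psi=p\log c$, and $\cS^\infty$ when $\Gamma$ is required to be bounded. If $|f|\leqslant C\rho$ and $Y_t$ is a uniformly Lipschitz function of $X_t$, continuous in $t$, then $\Gamma$ is bounded. So these classes are designed to contain the usual Markov solutions.

\medskip
\noindent{\bf Problem (P).} Given a class $\cS$, call a control together with a solution of \eqref{sys} in $\cS$ an admissible pair. Minimize $Y_0$ over the admissible pairs.
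\medskip

For $c\geqslant2/\mu$, define $r(c)$ and $n(c)$ by
\begin{equation}\label{n}
m(r(c))=\frac1c,\qquad n(c)\triangleq\frac{m(r(c))}{r(c)}=\frac1{c\,r(c)} .
\end{equation}
The function $n$ is nondecreasing and at least $\mu$. The test for a gauge is
$$
{\bf (T)}\qquad\int^\infty\frac{d\psi(c)}{n(\lambda c)}=\infty\quad\text{for every }\lambda>0 .
$$
Some gauge always satisfies {\bf (T)}, for instance $\psi(c)=\int_1^cn(2s^2/\mu)ds$. For $\psi=p\log c$, the integral diverges exactly when $\int^\infty r(c)\,dc$ does, whatever $\lambda$ is. By Fubini's theorem,
\begin{equation}\label{equiv}
\psi=p\log c\ \text{ satisfies {\bf (T)}}\iff\text{{\bf (O1)} holds}.
\end{equation}

\begin{myrem}\label{examples}
Let $\cE=(0,1]$ and $\rho(e)=e$. If $\nu(de)=e^{-1}(1-\log e)^{\gamma-1}de$ with $\gamma>0$, then $m(r)\asymp r\log^\gamma(1/r)$ near $0$. So {\bf (O1)} means $\gamma\leqslant1$, and {\bf (O2)} means $\gamma\leqslant1/2$. The small jumps of the gamma process correspond to $\gamma=1$. If $\nu(de)=e^{-1-\alpha}de$ with $0<\alpha<1$, then $m(r)\asymp r^{1-\alpha}$ and $n(c)\asymp c^{\alpha/(1-\alpha)}$. So {\bf (O1)} fails, and $\psi=c^\beta-1$ satisfies {\bf (T)} exactly when $\beta\geqslant\alpha/(1-\alpha)$.
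\end{myrem}

\subsection{Comparison and uniqueness for fully coupled FBSDEPs}

The $L^p$-estimate of \cite[Proposition 2.1]{WSS} extends to no infinite measure. Indeed, take $g=\kappa K$ with $\kappa>0$, and a set $B$ with $0<\nu(B)<\infty$. Then $Y_t=\kappa(T-t)+\tilde N(B\times(0,t])/\nu(B)$ solves the backward equation, with $Y_0=\kappa T$. Its terminal value tends to $0$ in every $L^p$, $p<\infty$, as $\nu(B)\to\infty$.

We replace that estimate by a comparison lemma for
\begin{equation}\label{scalar}
dy_t=-G_tdt+z_tdW_t+\int_\cE\tilde z_{(t,e)}\tN,\qquad k_t\triangleq\int_\cE\tilde z_{(t,e)}\nu(de),
\end{equation}
where $\int_0^T(|G_t|+z_t^2)dt<\infty$ a.s.

\begin{mylem}\label{comparison}
Let $\psi$ satisfy {\bf (T)}. Let $y$ satisfy \eqref{scalar} and be bounded below, with $y_T\geqslant0$. Suppose $|\tilde z|\leqslant A\Gamma\rho$ for a constant $A\geqslant1$ and a random variable $\Gamma\geqslant1$ with $\E\exp\psi(\Gamma)<\infty$. Suppose also that
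$$G_t\geqslant-L(|y_t|+|z_t|+z_t^2)+a_tk_t\quad\text{on }\{y_t<0\},$$
where $L\geqslant1$ is a constant and $a$ is predictable with $-1<a\leqslant L$. Then $y\geqslant0$.
\end{mylem}

The proof is in the Appendix. We next fix the control and allow the coefficients to be random, as in \cite[Proposition 2.1]{WSS}.

\medskip
\noindent{\bf (H0)} The coefficients $b,\sigma,g$ are progressively measurable, $f$ is predictable, and $\phi$ is $\mathcal F_T$-measurable and bounded. There are constants $L\geqslant1$ and $\kappa>0$ such that $|f|\leqslant L\rho$ and, with $\Delta$ denoting increments,
$$
|\Delta b|,\,|\Delta\sigma|,\,|\Delta g|\leqslant L|\Delta x|+\kappa(|\Delta y|+|\Delta z|+|\Delta k|),\quad|\Delta f|\leqslant\rho\,(L|\Delta x|+\kappa|\Delta y|),\quad|\Delta\phi|\leqslant L|\Delta x|.
$$

\begin{mythm}\label{unique}
{\rm(1)} Let {\bf (O2)} and {\bf (H0)} hold, with $\kappa\leqslant(4L)^{-1}\exp\{-(16L^2+6\mu L)T\}$. Then \eqref{sys} has at most one solution in $\cS^\infty$.

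{\rm(2)} Suppose {\bf (O2)} fails. For every $\kappa\in(0,1]$ there is a bounded random $\phi$ with Lipschitz constant at most $\kappa$ such that the system with $b=g=f=0$, $\sigma=\kappa K$ and $x_0=0$ has two solutions in $\cS^\infty$ with different values of $Y_0$.
\end{mythm}

The proof is in the Appendix.

\section{\bf General maximum principle}

In this section the coefficients are deterministic Borel functions.

\medskip
\noindent{\bf (H1)} The functions $b,\sigma,g$ are uniformly Lipschitz in $(y,z,k)$, and $\sigma$ is bounded. Moreover $|f|\leqslant L\rho$ and $|f(t,x,y,e)-f(t,x,y',e)|\leqslant L\rho(e)|y-y'|$.
\medskip

Consider $V\in C^{1,2}([0,T]\times\mathbf R)$ such that $V(T,\cdot)=\phi$ and $V-\phi$, $V_x$, $V_{xx}$ are bounded. Require also that $\sup|V_x|$ times the Lipschitz constant of $\sigma$ in $z$ be less than $1$. Given $(t,x,u,y,z,k)$, put
$$
y'=V(t,x)+y,\qquad I=\int_\cE\big[V(t,x+f(t,x,y',e))-V(t,x)\big]\nu(de),\qquad k'=I+k,
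$$
and let $z'$ be the unique solution of $z'=z+V_x\,\sigma(t,x,y',z',k',u)$. Define
$$
G(t,x,u,y,z,k)\triangleq V_t+V_xb+\tfrac12V_{xx}\sigma^2+I-V_x\int_\cE f\,d\nu+g,\qquad D(t,x,u)\triangleq G(t,x,u,0,0,0),
$$
where the coefficients are evaluated at $(t,x,y',z',k',u)$. By {\bf (H1)}, $G$ is uniformly Lipschitz in $(y,z,k)$.

\medskip
\noindent{\bf (H2)} There is such a function $V$ with the following properties.

(1) It solves the HJB equation $\inf_{u\in\mathbf U}D(t,x,u)=0$.

(2) For some $\delta\in(0,1)$, the map $k\mapsto G(t,x,u,0,0,k)+(1-\delta)k$ is nondecreasing for all $(t,x,u)$.

(3) Some admissible pair in $\cS^\infty$ has $Y_0=V(0,x_0)$.
\medskip

Condition (2) holds when the Lipschitz constants in $k$ are small relative to the other bounds. It is the counterpart of the positivity of the weight $\gamma$ in \cite{WSS}.

Along an admissible pair, write $\bar\sigma_t=\sigma(t,\Theta_t,u_t)$ and set
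$$p_t=V_x(t,X_t),\qquad q_t=V_{xx}(t,X_t)\bar\sigma_t,\qquad P_t=V_{xx}(t,X_t).$$
The Hamiltonian of \cite{WSS} is
$$
\mathcal H(t,v)\triangleq\big[p_tb+q_t\sigma+g+\tfrac12P_t(\sigma-\bar\sigma_t)^2\big](t,X_t,Y_t,Z_t+\Delta,K_t,v),
$$
where $\Delta$ solves $\Delta=p_t\big(\sigma(t,X_t,Y_t,Z_t+\Delta,K_t,v)-\bar\sigma_t\big)$. The {\it maximum condition} is
\begin{equation}\label{MP}
\mathcal H(t,v)\geqslant\mathcal H(t,u_t)\quad\text{for all }v\in\mathbf U,\quad\text{a.e., a.s.}
\end{equation}

All negative results in this section use one example. Let $\kappa>0$ and $\{0,1\}\subset\mathbf U\subset[0,1]$, and consider
\begin{equation}\label{model}
\left\{\begin{aligned}
dX_t&=\big[u_t+\kappa(K_t-\mu)\big]dt+dW_t+\int_\cE\rho(e)\tN,\qquad X_0=0,\\
dY_t&=Z_tdW_t+\int_\cE\tilde Z_{(t,e)}\tN,\qquad Y_T=X_T .
\end{aligned}\right.
\end{equation}
The cost is $\E X_T$. Here {\bf (H1)} and {\bf (H2)} hold with $V=x$ and $G=u+\kappa k$, and the control $u=0$ attains the cost $0$. The processes $p=1$, $q=0$, $P=0$, with zero remaining integrands, also solve the two adjoint equations of \cite{WSS}. Since $\mathcal H(t,v)=v+\kappa(K_t-\mu)$, condition \eqref{MP} says that $u=0$ a.e.

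The substitution $y=Y-X$, $z=Z-1$, $\tilde z=\tilde Z-\rho$ turns \eqref{model} into
\begin{equation}\label{reduced}
dy_t=-(u_t+\kappa k_t)dt+z_tdW_t+\int_\cE\tilde z_{(t,e)}\tN,\qquad y_T=0,
\end{equation}
with cost $y_0$. Conversely, a solution of \eqref{reduced} with $y$ and $k$ bounded and $z=0$ gives a solution of \eqref{model} with moments of all orders.

We need three lemmas. The first is a strict comparison principle.

\begin{mylem}\label{strict}
Let {\bf (O1)} hold. Let $y\geqslant0$ be bounded and satisfy \eqref{scalar}, with $y_0=0$ and
$$G_t=D_t+\alpha_ty_t+\beta_tz_t+a_tk_t.$$
Here $D\geqslant0$, the processes $\alpha,\beta,a$ are predictable and bounded, and $a\geqslant-1+\delta$ for some $\delta\in(0,1)$. If $|\tilde z|\leqslant\Gamma\rho$ for an a.s.\ finite random variable $\Gamma$, then $y,z,\tilde z$ and $D$ all vanish.
\end{mylem}

The second shows that without {\bf (O1)} a solution can leave zero, and can then pay for any control at no initial cost.

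\begin{mylem}\label{dense}
Suppose {\bf (O1)} fails. Let $v$ be any control, $0<h<T/3$ and $0<\epsilon<1$. Then there are a control $u$ and a solution of \eqref{reduced} with $z=0$, with $y$ and $\tilde z/\rho$ bounded, and with
$$y_0=0,\qquad\Pb\big(u_t=v_t\text{ for all }t\in(h,T-2h]\big)\geqslant1-3\epsilon .$$
\end{mylem}

The third is the converse of Lemma \ref{comparison}.

\begin{mylem}\label{nonunique}
Suppose $\int^\infty d\psi(c)/n(\lambda c)<\infty$ for some $\lambda>0$, and let $0<\eta\leqslant\kappa T/(4\lambda)$. Then \eqref{reduced} with $u=0$ has a solution with $z=0$, with $y$ and $k$ bounded, and with $y_0=-\eta$. It satisfies $-\Gamma\rho\leqslant\tilde z\leqslant0$ for a random variable $\Gamma\geqslant1$ with $\E\exp\psi(\Gamma)<\infty$.
\end{mylem}

The three proofs are in the Appendix. We can now state the main result.

\begin{mythm}\label{main}
{\bf (Threshold for the maximum principle)} In {\rm(1)} and {\rm(2)}, let $\cS$ be either $\cS^\infty$ or a class $\cS_\psi$ whose gauge satisfies {\bf (T)}.

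{\rm(1)} Let {\bf (H1)} and {\bf (H2)} hold. The minimal cost in $\cS$ is $V(0,x_0)$, and every admissible pair with $D(t,X_t,u_t)=0$ a.e.\ is optimal. If {\bf (O1)} holds, then conversely every optimal pair satisfies $Y_t=V(t,X_t)$, $D(t,X_t,u_t)=0$ a.e., and the maximum condition \eqref{MP}. Under {\bf (O1)} one may take $\cS=\cS^p$ for any $p>0$.

{\rm(2)} For every $\kappa>0$, each control has at most one solution of \eqref{model} in $\cS$, and the minimal cost is $0$. If {\bf (O1)} fails, the optimal controls are dense in the set of all controls for the distance $\E\int_0^T\mathbf 1_{\{u_t\ne v_t\}}dt$. In particular, \eqref{MP} is not necessary for optimality.

{\rm(3)} If $\psi$ does not satisfy {\bf (T)}, then for every $\kappa>0$ the control $u=0$ has a continuum of solutions of \eqref{model} in $\cS_\psi$, with distinct negative costs. If {\bf (O1)} fails, then for each finite $p$ the cost is unbounded below in $\cS^p$.
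\end{mythm}

\begin{proof}
(1) Take an admissible pair and put
$$y=Y-V(t,X),\qquad z=Z-V_x\bar\sigma,\qquad\tilde z=\tilde Z-\big[V(t,X_-+f)-V(t,X_-)\big].$$
Then $y$ is bounded, $y_T=0$ and $|\tilde z|\leqslant(1+L\sup|V_x|)\Gamma\rho$. By It\^o's formula, \eqref{scalar} holds with $G_t=G(t,X_t,u_t,y_t,z_t,k_t)$. Taking difference quotients, first in $k$ at $y=z=0$, we get
$$G_t=D(t,X_t,u_t)+\alpha_ty_t+\beta_tz_t+a_tk_t,$$
with bounded $\alpha,\beta,a$ and $a\geqslant-1+\delta$. As $D\geqslant0$, Lemma \ref{comparison} gives $y\geqslant0$. With {\bf (H2)}(3), this identifies the minimal cost. If $D(t,X_t,u_t)=0$, the lemma applies to $-y$ as well, so the pair is optimal.

Now let {\bf (O1)} hold and let the pair be optimal, so that $y_0=0$. By Lemma \ref{strict}, $y,z,\tilde z$ and $D(t,X_t,u_t)$ vanish. Hence $Z_t=p_t\bar\sigma_t$ and $K_t=I$, and $Z_t+\Delta$ is the number $z'$ in the definition of $D(t,X_t,v)$. Since $q_t\sigma+\frac12P_t(\sigma-\bar\sigma_t)^2=\frac12V_{xx}(\sigma^2+\bar\sigma_t^2)$, we obtain
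$$\mathcal H(t,v)-\mathcal H(t,u_t)=D(t,X_t,v)-D(t,X_t,u_t)\geqslant0 .$$
The last assertion follows from \eqref{equiv}.

(2) The difference of two solutions of \eqref{reduced} with the same control satisfies \eqref{scalar} with $G=\kappa k$ and $|\tilde z|\leqslant2(\Gamma\vee\Gamma')\rho$. Lemma \ref{comparison}, applied with both signs, gives uniqueness. The minimal cost is $0$ by (1). The pair from Lemma \ref{dense} lies in $\cS^\infty$ and has cost $0$, so it is optimal. Its control is within distance $3h+3\epsilon T$ of $v$.

(3) Use Lemma \ref{nonunique}, noting that $|\tilde Z|=|\rho+\tilde z|\leqslant\Gamma\rho$. If {\bf (O1)} fails and $\psi=p\log c$, the lemma applies for every $\lambda>0$, so $\eta$ is arbitrary.
\end{proof}

\begin{myrem}
Suppose {\bf (O1)} fails, and take $v\equiv1$ in Lemma \ref{dense}. We obtain an optimal control which, with probability close to one, takes the worst value of the Hamiltonian outside two short time intervals. A different Hamiltonian would not repair this. By density, any condition on the control alone that is necessary for optimality in \eqref{model}, and closed under convergence in measure, is satisfied by every control.
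\end{myrem}

\section{\bf Concluding remarks}

When the coefficients depend on $\int\tilde Z\,d\nu$, the conclusions of \cite{WSS} break down at three different levels of jump activity. The $L^p$-estimate needs a finite measure. In the scale $m(r)\asymp r\log^\gamma(1/r)$ and in the class $\cS^\infty$, uniqueness under {\bf (H0)} with weak coupling lasts exactly up to $\gamma=1/2$. The maximum principle under {\bf (H1)} and {\bf (H2)} lasts exactly up to $\gamma=1$.

We have not proved a maximum principle under {\bf (O1)} without a classical solution of the HJB equation. Jump coefficients that depend on $\tilde Z$ or on the control, and jumps of infinite variation, are also left open.

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{comparison}}

The idea is to change the intensity of the larger jumps only, with a cutoff that decreases as $\tilde z/\rho$ grows. Put
$$\Gamma_t\triangleq1\vee\operatorname*{ess\,sup}_{s\leqslant t,\ e\in\cE}\frac{|\tilde z_{(s,e)}|}{A\rho(e)}\leqslant\Gamma,\qquad\tau_j\triangleq T\wedge\inf\{t:\Gamma_t>j\}.$$
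The process $\Gamma_t$ is adapted, nondecreasing and left continuous, and $|\tilde z_{(t,e)}|\leqslant A\Gamma_t\rho(e)$ a.e. Fix $\lambda\geqslant2/\mu$ and let $B_t=\{e:\rho(e)>r(\lambda\Gamma_t)\}$. By \eqref{m} and \eqref{n},
\begin{equation}\tag{A.1}\label{cut}
\nu(B_t)\leqslant n(\lambda\Gamma_t),\qquad\int_{\cE\setminus B_t}|\tilde z_{(t,e)}|\,\nu(de)\leqslant A/\lambda .
\end{equation}
Let $\Lambda>0$ be the stochastic exponential of the local martingale $M$ given by
$$dM_t=-L\operatorname{sgn}(z_t)\,dW_t+\int_{B_t}a_t\,\tN,\qquad M_0=0.$$
Since $n\geqslant\mu$, we have $\langle M\rangle_t\leqslant C\int_0^tn(\lambda\Gamma_s)ds$.

{\it Step 1: $\E\Lambda_T=1$.} The bracket $\langle M\rangle_{\tau_j}$ is bounded, so $\Q_j=\Lambda_{\tau_j}\Pb$ is a probability measure. As $\E\Lambda_T\geqslant\Q_j(\tau_j=T)$, it suffices to show that $\Q_j(\tau_j<T)\to0$.

Put $\Pi_t=\E[\exp\psi(\Gamma)\mid\mathcal F_t]$, so that $\Pi_t\geqslant\exp\psi(\Gamma_{t+})$ for $t<T$. Both $\Pi$ and $\Lambda^2\exp(-\langle M\rangle)$ are positive $\Pb$-local martingales. Hence $\Pi/\Lambda$ and $\Lambda\exp(-\langle M\rangle)$, stopped at $\tau_j$, are positive $\Q_j$-supermartingales. Let $\xi>0$. Outside an event of $\Q_j$-probability at most $(\Pi_0+1)\exp(-\xi)$, both stay below $\exp\xi$. Multiplying the two bounds gives
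$$\psi(\Gamma_{t+})\leqslant S_t\triangleq2\xi+C\int_0^tn(\lambda\Gamma_s)\,ds\qquad(t\leqslant\tau_j,\ t<T).$$
Thus $S'\leqslant Cn(\lambda\psi^{-1}(S))$, and
$$\int_{2\xi}^{S_t}\frac{ds}{n(\lambda\psi^{-1}(s))}\leqslant CT.$$
By {\bf (T)}, $S_t$ is bounded by a number that depends on $\xi$ but not on $j$. On $\{\tau_j<T\}$ we have $\Gamma_{\tau_j+}\geqslant j$, which contradicts this bound for large $j$. So $\limsup_j\Q_j(\tau_j<T)\leqslant(\Pi_0+1)\exp(-\xi)$, and $\xi$ is arbitrary.

{\it Step 2.} The measure $\Q=\Lambda_T\Pb$ is equivalent to $\Pb$. By Girsanov's theorem and \eqref{cut}, the $\Q$-drift of $y$ on $\{y<0\}$ is
$$-G-L|z|+a\int_{B_t}\tilde z\,d\nu\leqslant L|y|+Lz^2+LA/\lambda .$$
The process $R=\exp(-2Ly)-1$ is bounded, and $R\geqslant2L|y|$ when $y<0$. In It\^o's formula for $R$, the second order term cancels the contribution of $Lz^2$, and the jump correction is nonnegative by convexity. So on $\{y<0\}$ the $\Q$-drift of $R$ is at least $-c(R+1/\lambda)$, with $c$ independent of $\lambda$.

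Fix $t_0$, and let $\tau\leqslant T$ be the first time $t\geqslant t_0$ with $y_t\geqslant0$. Then $\exp(ct)(R_t+1/\lambda)$ is a bounded $\Q$-submartingale on $[t_0,\tau]$, and $R_\tau\leqslant0$. Hence $R_{t_0}\leqslant\exp(cT)/\lambda$ a.s. Letting $\lambda\to\infty$ gives $y_{t_0}\geqslant0$. \qed

\subsection*{A.2\quad Proof of Theorem \ref{unique}(1)}

Let $(x,y,z,\tilde z,k)$ be the difference of two solutions. Then $y$ is bounded, $|\tilde z|\leqslant C\rho$, $x_0=0$ and $|y_T|\leqslant L|x_T|$. Moreover,
$$dx=\hat b\,dt+\hat\sigma\,dW+\int_\cE F\,\tN,\qquad dy=-\hat g\,dt+z\,dW+\int_\cE\tilde z\,\tN .$$
Here $\hat b=b_1x+b_2y+b_3z+b_4k$ with $|b_1|\leqslant L$ and $|b_2|,|b_3|,|b_4|\leqslant\kappa$, and likewise for $\hat\sigma$ and $\hat g$. Also $|F|\leqslant\rho\min(2L,\,L|x|+\kappa|y|)$. Put
$$\gamma=16L^2+6\mu L,\qquad\ell(t)=L\exp(\gamma(T-t)),$$
so that $\ell\geqslant1$ and $\kappa\ell\leqslant1/4$.

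{\it Step 1: $|y|\leqslant\ell|x|$.} Let $H(t)$ be the $L^\infty$ norm of $\sup_{s\geqslant t}(|y_s|-\ell(s)|x_s|)^+$. It is bounded and nonincreasing. For a.e.\ $t$, the bound $|y|\leqslant\ell|x|+H(t)$ holds both before and after a jump. By the compensation formula, $|\tilde z|\leqslant C(|x|+H)$ a.e. Together with $|\tilde z|\leqslant C\rho$, this gives
\begin{equation}\tag{A.2}\label{kbound}
|k_t|\leqslant C\,m(|x_t|+H(t)).
\end{equation}
For $\epsilon>0$ and a constant $c_1$ chosen below, let $h\geqslant\epsilon$ solve
$$-(h^2)'=c_1\big(m(H)^2+m(h)^2\big),\qquad h(T)=\epsilon .$$
Set $R(t,x)=(x^2+h(t)^2)^{1/2}$ and $w=\ell R-y$. Then $w$ is bounded below and $w_T\geqslant0$. Its integrands are
$$\zeta=\ell R_x\hat\sigma-z,\qquad\tilde\zeta=\ell\,[R(t,x+F)-R]-\tilde z,$$
and $|\tilde\zeta|\leqslant C\rho$. Write $k^w=\int\tilde\zeta\,d\nu$. The drift of $w$ is
\begin{equation}\tag{A.3}\label{drift}
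-\gamma\ell R+\frac{\ell hh'}R+(\ell R_x\hat b+\hat g)+\frac\ell2R_{xx}\hat\sigma^2+\ell\int_\cE\big[R(t,x+F)-R-R_xF\big]d\nu .
\end{equation}

We estimate it on $\{w<0\}$. There $y=\ell R+|w|$ and $w$ is bounded. Recall that $|x|\leqslant R$, $|R_x|\leqslant1$ and $R_{xx}=h^2/R^3\leqslant1/R\leqslant1/\epsilon$. Substituting $z=\ell R_x\hat\sigma-\zeta$ in $\hat\sigma$ gives
$$\hat\sigma=\sigma^0+\omega\sigma_4k,\qquad\omega=(1-\sigma_3\ell R_x)^{-1}\in(0,4/3],\qquad|\sigma^0|\leqslant2LR+|w|+|\zeta| .$$
Since $|\ell R_xb_i+g_i|\leqslant1/2$ for $i=2,3,4$, it follows that
$$\ell R_x\hat b+\hat g\leqslant ak+(3L+\tfrac12)\ell R+C(|w|+|\zeta|),$$
where $a=\ell R_xb_4+g_4+(\ell R_xb_3+g_3)\ell R_x\omega\sigma_4$ satisfies $|a|\leqslant2/3$.

Next, $\int|F|d\nu\leqslant\mu(2LR+|w|)$. Therefore $ak$ plus the last term of \eqref{drift} is at most
$$-ak^w+6\mu L\ell R+C|w|.$$
Finally, \eqref{kbound} and concavity give $|k|\leqslant C(m(R)+m(H))\leqslant C(R/h)(m(h)+m(H))$. Hence
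$$\frac\ell2R_{xx}\hat\sigma^2\leqslant\ell R_{xx}\big((\sigma^0)^2+k^2\big)\leqslant12L^2\ell R+C_\epsilon(|w|+\zeta^2)+\frac{C\ell}R\big(m(h)^2+m(H)^2\big).$$
Choose $c_1$, independently of $\epsilon$, so that $\ell hh'/R$ cancels the last term. The multiples of $\ell R$ add up to at most $\gamma\ell R$. So \eqref{drift} is at most $C_\epsilon(|w|+|\zeta|+\zeta^2)-ak^w$, and Lemma \ref{comparison} yields $w\geqslant0$.

The same argument applies to $(-x,-y)$. Thus $|y|\leqslant\ell(|x|+h)$, and so $H\leqslant\ell(0)h$. It follows that $-(h^2)'\leqslant Cm(h)^2$, and therefore
$$\int_\epsilon^{h(0)}\frac{r\,dr}{m(r)^2}\leqslant CT,$$
with $C$ independent of $\epsilon$. By {\bf (O2)}, $h(0)\to0$ as $\epsilon\to0$. Hence $H=0$.

{\it Step 2: $x=0$.} We now have $|y|\leqslant\ell(0)|x|$ and $|k|\leqslant Cm(|x|)$. Put $v(t)=\E x_t^2$. It\^o's formula for $y^2$ and for $x^2$ gives
\begin{align*}
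\E\int_0^tz^2ds&\leqslant2\ell(0)^2v(t)+C\,\E\int_0^t(x^2+k^2)ds,\\
v(t)&\leqslant3\kappa^2\,\E\int_0^tz^2ds+C\,\E\int_0^t(x^2+k^2)ds .
\end{align*}
Since $6\kappa^2\ell(0)^2<1$, we get $v(t)\leqslant C\,\E\int_0^t(x^2+k^2)ds$. The inequality $m(|x|)\leqslant m(r)(1+|x|/r)$ with $r=\sqrt v$ gives $\E\,m(|x|)^2\leqslant4m(\sqrt v)^2$. Also $v\leqslant Cm(\sqrt v)^2$, because $v$ is bounded. Thus
$$v(t)\leqslant C\int_0^tm\big(\sqrt{v(s)}\big)^2ds.$$
Condition {\bf (O2)} says that $\int_0dv/m(\sqrt v)^2=\infty$, so $v=0$ by Osgood's lemma. Then $y$, $z$ and $\tilde z$ vanish too. \qed

\subsection*{A.3\quad Proof of Theorem \ref{unique}(2)}

We construct a solution with $Y_0>0$ and $|Y_T|\leqslant\kappa|X_T|$, and define $\phi$ afterwards. Put $\theta=\kappa^2$ and $\Psi(v)=\int_0^vds/m(\sqrt s)^2$. As {\bf (O2)} fails, $\Psi$ is finite and $m(r)/r\to\infty$ as $r\to0$. Choose $\eta>0$ with
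$$2\eta\leqslant\kappa,\qquad\frac{2\eta}{m(2\eta)}\leqslant\frac{\theta^2}{32},\qquad\Psi(\eta^2)<\frac{\theta^2T}8 .$$
Starting from $(S_0,Y_0)=(0,\eta)$, solve forward in time
$$dS=-\theta m(Y)dW,\qquad dY=ZdW+\int_\cE\tilde Z\,\tN,$$
with
$$Z=-\frac{\theta m(Y)S}{4Y},\qquad\tilde Z=-\min(\rho,Y_-).$$
Then $K=-m(Y)$, so $X=S/\kappa$ satisfies $dX=\kappa K\,dW$. The coefficients are locally Lipschitz on $\{Y>0\}$. For the jump coefficient this holds in $L^2(\nu)$, because $\nu(\rho>r)<\infty$ for $r>0$. Hence the solution exists up to the exit time $\tau_j$ from $\{|S|<Y,\ 1/j<Y<2\eta\}$, capped at $T$. The process $Y$ stays nonnegative and jumps only downwards.

Let $R=Y^2-S^2/4$. Before $\tau_j$ we have $3Y^2/4\leqslant R\leqslant Y^2$. The $dW$ terms of $R$ cancel by the choice of $Z$, and its jumps are nonpositive. Its remaining part has density
$$Z^2-\frac{\theta^2m(Y)^2}4+2Ym(Y)\leqslant-\frac{3\theta^2m(Y)^2}{16}+2Ym(Y)\leqslant-\frac{\theta^2m(Y)^2}8\leqslant-\frac{\theta^2m(\sqrt R)^2}8 .$$
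So $R$ decreases, which gives $Y\leqslant2\eta/\sqrt3$, and the exit is never through $Y=2\eta$. Also $\Psi(R_t)\leqslant\Psi(\eta^2)-\theta^2t/8$ for $t<\tau_j$, so $\sup_j\tau_j<T$. Thus at time $\tau_j$, either $Y\leqslant|S|$ or $Y\leqslant1/j$.

Set $Z=\tilde Z=0$ outside $\bigcup_j[0,\tau_j]$. The stopped processes are uniformly bounded martingales, so they converge as $j\to\infty$. The limit solves the equations on $[0,T]$, with $0\leqslant Y_T\leqslant\kappa|X_T|$, $|X_T|\leqslant1$ and $\Gamma=1$.

Let $\xi=Y_T/X_T$, with $\xi=0$ if $X_T=0$, and put $\phi(\omega,x)=\xi(\omega)\,((-1)\vee x\wedge1)$. Then $|\xi|\leqslant\kappa$. The process just constructed and the zero process both solve \eqref{sys}. \qed

\subsection*{A.4\quad Proof of Lemma \ref{strict}}

An equivalent change of the law of $W$ removes $\beta$ and leaves the compensator of $N$ unchanged. Let $L$ bound $|\alpha|$ and $|a|$. Define $\tau_j$ as in A.1 with $A=1$. Then $|\tilde z|\leqslant j\rho$ on $[0,\tau_j]$, and a.s.\ $\tau_j=T$ for large $j$. Since $y\geqslant0$, the compensation formula gives $\tilde z\geqslant-y_-$ a.e.

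For $\epsilon\in(0,1)$, let $\Phi(y)=\int_0^ydr/m(r+\epsilon)$. This function is concave, with a Lipschitz derivative on $[0,\infty)$. Write $s=y+\epsilon$. By the It\^o--Meyer formula \cite[Chapter IV]{Protter}, the drift of $\Phi(y)$ is at most
$$\frac{Ly}{m(s)}+\int_\cE J\,d\nu,\qquad J\triangleq\Phi(y+\tilde z)-\Phi(y)-\frac{(1+a)\tilde z}{m(s)} .$$
The first term is bounded uniformly in $\epsilon$, because $y$ is bounded and $s/m(s)\leqslant(s\vee1)/\mu$.

If $\tilde z<0$, concavity gives $J\leqslant L|\tilde z|/m(s)\leqslant Lj\min(\rho,s)/m(s)$. For $\tilde z\geqslant0$, put
$$s'=\sup\{r:m(r)\leqslant m(s)/\delta\}\in[s,\infty].$$
With $m(\infty)=\mu$, we have $m(s')\leqslant m(s)/\delta$. Also $1/m(r)<\delta/m(s)$ for $r>s'$. Hence
$$J\leqslant\int_0^{\tilde z}\Big(\frac1{m(s+r)}-\frac\delta{m(s)}\Big)dr\leqslant\frac{\min(\tilde z,s')}{m(s)}\leqslant\frac{j\min(\rho,s')}{m(s)} .$$
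Combining the two cases, $\int J\,d\nu\leqslant Lj+j/\delta$.

By localization and Fatou's lemma, $\E\,\Phi(y_{t\wedge\tau_j})\leqslant C_j$ with $C_j$ independent of $\epsilon$. Under {\bf (O1)}, $\Phi(y)\uparrow\infty$ as $\epsilon\downarrow0$ for each $y>0$. So $y_{t\wedge\tau_j}=0$ a.s., and hence $y\equiv0$. Its martingale part then vanishes, which gives $z=0$ and $\tilde z=0$. Finally \eqref{scalar} gives $D=0$. \qed

\subsection*{A.5\quad Proof of Lemma \ref{dense}}

{\it Step 1: reaching the level $h$ from any positive level.} Put $\theta=\kappa/(2+\kappa)$. Since {\bf (O1)} fails, we can choose $A\geqslant1$ with
$$\int_0^{h/A}\frac{dr}{m(r)}<\frac{\epsilon\theta\kappa h}2 .$$
Fix $x\in(0,h)$. For $\iota>0$, let $\rho_\iota=\rho\mathbf 1_{\{\rho>\iota\}}$ and $M(r)=\int\min(A\rho_\iota,r)\,d\nu$. As $\iota\downarrow0$, $M(r)$ increases to $Am(r/A)$. So for some $\iota$, depending on $x$,
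\begin{equation}\tag{A.4}\label{time}
\int_x^h\frac{dr}{M(r)}\leqslant\frac{\epsilon\theta\kappa h}2 .
\end{equation}
Solve forward, from $y_0=x$,
\begin{equation}\tag{A.5}\label{free}
dy=-\kappa k\,dt+\int_\cE\tilde z\,\tN,
\end{equation}
with $\tilde z=-\theta\min(A\rho_\iota,y_-)$. This process has finitely many jumps. Between them $y'=(1+\kappa)\theta M(y)$, and each jump multiplies $y$ by a factor in $[1-\theta,1]$. So $y$ stays positive and cannot jump over $h$. Let $\tau$ be the hitting time of $h$, and set $\tilde z=0$ after $\tau$.

Put $\Phi(y)=\int_x^ydr/M(r)$. By concavity, $M((1-\theta)y)\geqslant(1-\theta)M(y)$. Therefore
$$\int_\cE|\Phi(y+\tilde z)-\Phi(y)|\,d\nu\leqslant\frac{\theta M(y)}{M((1-\theta)y)}\leqslant\frac\theta{1-\theta}.$$
Thus the martingale part of $\Phi(y)$ is a true martingale, and before $\tau$ the drift of $\Phi(y)$ is at least
$$(1+\kappa)\theta-\frac\theta{1-\theta}=\frac{\theta\kappa}2.$$
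Hence $(\theta\kappa/2)\,\E[\tau\wedge h]\leqslant\Phi(h)$, and \eqref{time} gives $\Pb(\tau>h)\leqslant\epsilon$. We have obtained a solution of \eqref{free} on the time interval $[0,h]$ with $y_0=x$ and
\begin{equation}\tag{A.6}\label{closed}
|\tilde z|\leqslant A\rho,\qquad0\leqslant y\leqslant h,\qquad\E y_h\geqslant(1-\epsilon)h .
\end{equation}
The constant $A$ does not depend on $x$.

{\it Step 2: starting from zero.} Let $x\downarrow0$. Along a sequence, the predictable fields $\tilde z/\rho$ converge weakly in $L^2$ of the finite measure $\rho\,d\nu\,dt\,d\Pb$. For each $t$, the map $\tilde z/\rho\mapsto y_t-y_0$ defined by \eqref{free} is linear and bounded into $L^2(\Pb)$, since $\rho\leqslant1$. The constraints \eqref{closed} are closed and convex, so they pass to the weak limit. We get a solution of \eqref{free} satisfying \eqref{closed} with $y_0=0$. Use it on $[0,h]$, with $u=0$. By Markov's inequality, $\Pb(y_h<h/2)\leqslant2\epsilon$.

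{\it Step 3: following $v$.} Since {\bf (O1)} fails, $\nu(\cE)=\infty$. Choose $B=\{\rho>\iota'\}$ with $\nu(B)$ so large that
$$\frac1{\kappa\nu(B)}\leqslant\frac h4,\qquad\frac{16T}{\kappa^2h^2\nu(B)}\leqslant\epsilon .$$
On $\{y_h\geqslant h/2\}$, continue after time $h$ with $u=v$ and $\tilde z=-v\mathbf 1_B/(\kappa\nu(B))$. Then $u+\kappa k=0$. So $y-y_h$ is a martingale, with jumps of size at most $h/4$ and variance at most $T/(\kappa^2\nu(B))$.

Stop at the time $\tau'$ when first $|y-y_h|\geqslant h/4$ or $t=T-2h$. On $\{y_h<h/2\}$, put $\tau'=h$. Then $0\leqslant y\leqslant2h$ up to $\tau'$. By Doob's inequality, $\Pb(\tau'<T-2h)\leqslant3\epsilon$.

After $\tau'$, take $\tilde z=0$, and let $u=1$ on $(\tau',\tau'+y_{\tau'}]$ and $u=0$ afterwards. Since $\tau'+y_{\tau'}\leqslant T$, we get $y_T=0$. The field $\tilde z/\rho$ is bounded throughout. \qed

\subsection*{A.6\quad Proof of Lemma \ref{nonunique}}

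For large integers $j$, put
$$c_j=\psi^{-1}(j),\qquad n_j=n(\lambda c_j),\qquad w_j=\lambda c_j\min\big(\rho,r(\lambda c_j)\big).$$
By \eqref{n},
$$\int_\cE w_j\,d\nu=1,\qquad w_j\leqslant\lambda c_j\rho,\qquad w_j\leqslant1/n_j .$$
The hypothesis and the monotonicity of $n$ give $\sum_j1/n_j<\infty$. Let $\theta=\min(1,\kappa/2)$, and choose $j_0$ with
$$\Big(1+\frac2\theta\Big)\sum_{j\geqslant j_0}\frac1{n_j}\leqslant\frac{\kappa T}4.$$

Define a process $S$ in stages, starting from $S_0=0$ and $\tau_{j_0}=0$. On $(\tau_j,\tau_{j+1}]$ let
$$dS=\int_\cE w_j\,\tN-\theta\,dt,$$
where $\tau_{j+1}$ is the first time that $S-S_{\tau_j}\geqslant2/(\theta n_j)$. We have $\exp(s)-1-s\leqslant s^2$ on $[0,1]$, and $\int w_j^2d\nu\leqslant1/n_j$. So $\exp\{\theta n_j(S-S_{\tau_j})\}$ is a supermartingale during stage $j$. Hence, on $\{\tau_j\leqslant T\}$,
$$\Pb(\tau_{j+1}\leqslant T\mid\mathcal F_{\tau_j})\leqslant\exp(-2).$$
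The index $J$ of the last stage begun by time $T$ is therefore finite, and $\E\exp J<\infty$. During stage $j$, the process $S$ rises by at most $(1+2/\theta)/n_j$, including the overshoot. Thus $S\leqslant\kappa T/4$ on $[0,T]$.

Take $\tilde z=-w_j/\lambda$ during stage $j$, so that $k=-1/\lambda$. The solution of \eqref{free} with $y_0=-\eta$ is
$$y_t=-\eta+\frac{(\kappa-\theta)t-S_t}\lambda\geqslant-\eta+\frac{\kappa t/2-\kappa T/4}\lambda .$$
The right side is nonnegative at $t=T$, and $y$ has no upward jumps. So $y$ hits $0$ by time $T$. Set $\tilde z=0$ after that time. Then $y$ is bounded, $y_T=0$ and $-c_J\rho\leqslant\tilde z\leqslant0$. With $\Gamma=c_J$, we have $\E\exp\psi(\Gamma)=\E\exp J<\infty$. \qed

\end{document}
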